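\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,bm,enumitem}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Why Deep Neural Networks? A Proof by Bisection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liang and Srikant showed that a sufficiently smooth function on an interval can be approximated within $\varepsilon$ by a network of depth $\mathcal{O}(\log(1/\varepsilon))$ with $\mathcal{O}(\log^2(1/\varepsilon))$ rectifier linear units (ReLUs) and binary step units. If the function is also strongly convex, a network of fixed depth needs $\mathrm{poly}(1/\varepsilon)$ units. We give a short, self-contained proof of this theorem. Earlier proofs of the upper bound build a network that multiplies two numbers and assemble polynomials from copies of it. Our network has no multiplier and repeats a single bisection step. It works because moving the center of a polynomial by a fixed amount is a linear map of its coefficients. Discarding coefficients as they become negligible further reduces the size to $\mathcal{O}(\log(1/\varepsilon)\log\log(1/\varepsilon))$, which is optimal up to the $\log\log$ factor.
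\end{abstract}

\section{Introduction}

One theoretical reason to prefer deep networks is that they approximate ordinary smooth functions with far fewer neurons than shallow networks. The main theorem of \citet{LS} makes this precise. For a function on $[0,1]$ with $|f^{(j)}|\le j!$, accuracy $2^{-n}$ is reached with $\mathcal{O}(n)$ layers and $\mathcal{O}(n^2)$ neurons. If $f$ is strongly convex and the depth is fixed, the number of neurons must be exponential in $n$.

Most of the work lies in the upper bound, and the two established proofs of such bounds both rest on multiplication. \citet{LS} use one network to extract the bits of the input. A second network reuses all these bits in each of a sequence of long multiplications, which produces the monomials of a Chebyshev interpolant. Taylor's formula and Horner's rule would shorten this proof, but the two stages, the stored bits and the long multiplications would remain. \citet{Yar}, who uses only ReLUs, expands $x^2$ in sawtooth functions and obtains approximate products by polarization. One then composes the products and controls the propagation of their errors. This is the route of \citet{EW}, \citet{OSZ}, the textbook of \citet[Chapter 7]{PZ}, and the recent work of \citet{LSW}. In its standard form it gives depth $\mathcal{O}(n^2)$ for a chain of products and $\mathcal{O}(n\log n)$ for a tree.

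Our aim is to remove the multiplier. We locate the input by bisection and keep the Taylor polynomial of $f$ expanded about the current midpoint. Each step applies one of two fixed affine maps, and at the end the constant coefficient is the answer. The contributions are as follows.
\begin{itemize}[leftmargin=*]
\item We prove the upper bound of Liang and Srikant, with the same orders for the depth and for each type of unit, from Taylor's theorem and one ReLU identity. The network forms no powers of the input and stores no list of bits. Every step is exact, so there is no error propagation to analyze. We also prove the lower bound directly and correct its constants.
\item We show that the same construction, with narrowing layers, needs only $\mathcal{O}(n\log n)$ neurons at depth $\mathcal{O}(n)$, even without step units. To our knowledge this bound is new. The lower bound is $\Omega(n)$.
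\end{itemize}

The ingredients have a history. Our ReLU identity is a shifted form of the observation of \citet{LS} that a ReLU can switch a bounded number on or off according to a bit. Re-expanding a polynomial one digit at a time is the Ruffini--Horner method \citep{Hor}. Choosing between two linear maps by the sign of a residual is the principle of CORDIC \citep{Vol}. The closest earlier work is on quantized tensor trains, where polynomials are written as products of matrices indexed by binary digits \citep{Kho,Ose}. In particular, \citet[Remark 6]{Lin} observes that an analytic function needs rank about $n/k$ at the $k$th digit, and our narrowing layers are the network counterpart of this fact. \citet{Dau} and \citet{GB} realize digit-indexed matrix products by ReLU networks in the study of refinement equations. Networks that perform bisection appear in \citet{Rim}, and networks that pass Taylor coefficients between grid cells appear in \citet{KL}. What we add is that bisection with re-expansion proves the whole upper bound, and improves it.

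Section~\ref{sec:pre} fixes the model and the statement. Sections~\ref{sec:upper} and~\ref{sec:lower} treat the upper and lower bounds, and Section~\ref{sec:con} concludes. The complete proof of the main theorem consists of Lemma~\ref{lem:switch}, Theorems~\ref{thm:upper} and~\ref{thm:lower}, and Corollary~\ref{cor:sep}. The appendices concern only the improved size bound.

\section{Preliminaries and problem statement}\label{sec:pre}

Throughout, logarithms are to base $2$, $0<\varepsilon<1$, and $\|\cdot\|$ is the supremum norm on $[0,1]^d$.

\subsection{Feedforward Neural Networks}

A network has an input in $[0,1]^d$, called layer $0$, followed by hidden layers $1,\dots,L$. Each of the $N_l$ units in layer $l$ takes an affine function $u$ of the outputs of layer $l-1$ and returns one of
\[
\sigma(u)=\max\{0,u\}\quad\text{(ReLU)},\qquad \mathbb{I}\{u\ge0\}\quad\text{(binary step unit)}.
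\]
The \emph{depth} is $L$ and the \emph{size} is $N=\sum_l N_l$. As in \citet{LS}, the weights are arbitrary real numbers. The output $\tilde f$ is an affine function of layer $L$.\footnote{Liang and Srikant write an activation at the output in their definition, but their constructions end in a linear combination. An output activation is one more layer with one unit, and costs only a factor $2$ in \eqref{eq:product}.}

We call a vector-valued function of the input \emph{available} at a layer if it is an affine function of the outputs of that layer. Available functions are bounded on $[0,1]^d$, since affine maps and both activations preserve boundedness.

\subsection{Problem Statement}

Put $n=\lceil\log(2/\varepsilon)\rceil$. The smoothness assumption is
\begin{equation}\label{eq:smooth}
f\text{ is continuous on }[0,1],\qquad f^{(j)}\text{ exists and }|f^{(j)}|\le j!\text{ on }(0,1)\quad(1\le j\le n).
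\end{equation}
Liang and Srikant assume this for $j=n+1$ as well. A differentiable function is \emph{strongly convex with parameter $\mu>0$} if
\[
f(\bm y)\ge f(\bm x)+\nabla f(\bm x)^T(\bm y-\bm x)+\tfrac{\mu}{2}\|\bm y-\bm x\|_2^2\qquad\text{for all }\bm x,\bm y.
\]
Their main theorem (Theorems 4 and 11 and Corollary 12 of their paper) makes three assertions about approximation within $\varepsilon$.
\begin{enumerate}[leftmargin=*]
\item Under \eqref{eq:smooth}, it suffices to use $\mathcal{O}(n)$ layers, $\mathcal{O}(n)$ binary step units and $\mathcal{O}(n^2)$ ReLUs.
\item A strongly convex function on $[0,1]^d$ requires size $\Omega(\varepsilon^{-1/(2L)})$ at fixed depth $L$, and size $\Omega(\log(1/\varepsilon))$ at any depth.
\item If $f$ has both properties and some network of depth $L_s$ and size $N_s$ suffices, then so does one of depth $\Theta(n)$ and size $\mathcal{O}(L_s^2\log^2N_s)$.
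\end{enumerate}

\section{Upper bounds on function approximations}\label{sec:upper}

We first prove assertion 1, and then state what else the construction gives.

\subsection{Approximation of univariate functions}

The only fact we need about networks is that they can choose between two affine maps.

\begin{lemma}[Switch]\label{lem:switch}
Suppose that $t\in\mathbb{R}$ and $z\in\mathbb{R}^r$ are available at the last layer of a network. Let $A_0,A_1:\mathbb{R}^r\to\mathbb{R}^{r'}$ be affine maps and let $b=\mathbb{I}\{t\ge0\}$. Then two further layers, with one binary step unit and $r+2r'$ ReLUs in total, make $A_bz$ available.
\end{lemma}

\begin{proof}
Let $M$ bound the absolute values of all coordinates of $z$, $A_0z$ and $A_1z$ over all inputs. We apply $\sigma$ and add scalars coordinatewise. The first layer consists of $b$ and $\sigma(z+M)=z+M$. The second consists of the two terms on the left of
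\[
\sigma(A_0z+M-2Mb)+\sigma(A_1z-M+2Mb)=A_bz+M.
\]
This identity holds because one argument equals $A_bz+M\ge0$ and the other equals $A_{1-b}z-M\le0$.
\end{proof}

\begin{theorem}\label{thm:upper}
If $f$ satisfies \eqref{eq:smooth}, then some network $\tilde f$ with $2n$ layers, $n$ binary step units and $3n(n+1)$ ReLUs satisfies $\|f-\tilde f\|\le\varepsilon$.
\end{theorem}

\begin{proof}
Let $P$ be the Taylor polynomial of $f$ of order $n-1$ at $1/2$. By Lagrange's form of the remainder, $\|f-P\|\le2^{-n}$.

Locate the input $x$ by bisection: put $c_0=1/2$ and $c_k=c_{k-1}\pm2^{-k-1}$, with the plus sign exactly when $x-c_{k-1}\ge0$. Then $c_k\in(0,1)$ and $|x-c_k|\le2^{-k-1}$. Identify a polynomial of degree less than $n$ with its $n$ coefficients, and define
\[
z_k=\bigl(x-c_k,\;P(c_k+\cdot)\bigr)\in\mathbb{R}^{n+1}.
\]
For each fixed $s$, the map
\[
T_s(t,q)=\bigl(t-s,\;q(s+\cdot)\bigr)
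\]
is affine. Moreover $z_k=T_{\pm2^{-k-1}}z_{k-1}$, with the plus sign exactly when the first coordinate of $z_{k-1}$ is nonnegative. Since $z_0$ is available at the input, $n$ applications of Lemma~\ref{lem:switch} with $r=r'=n+1$ make $z_n$ available, at the stated cost.

Output the constant coefficient of the polynomial in $z_n$, which is $\tilde f(x)=P(c_n)$. Since $|f'|\le1$,
\[
|f(x)-\tilde f(x)|\le|f(x)-f(c_n)|+|f(c_n)-P(c_n)|\le2^{-n-1}+2^{-n}\le\varepsilon.\qedhere
\]
\end{proof}

\textbf{Remark:} The same orders hold for a function made of a fixed number of pieces, each as smooth as in \eqref{eq:smooth} on its own interval. Rescale each interval to $[0,1]$, which does not increase the derivatives. Run the resulting networks side by side with a copy of $x$, and select the correct output with one switch per breakpoint.

After $k$ steps, a term of degree $j$ is evaluated at a point of size at most $2^{-k-1}$, so it is negligible once $jk$ is large compared with $n$. Deleting coefficients is also a linear map. Step $k$ therefore needs width only $\mathcal{O}(n/k)$, and the total size is a harmonic sum.

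\begin{theorem}\label{thm:narrow}
If $f$ satisfies \eqref{eq:smooth}, then some network $\tilde f$ with $8n$ layers, $4n$ binary step units and $\mathcal{O}(n\log n)$ ReLUs satisfies $\|f-\tilde f\|\le3\varepsilon/4$.
\end{theorem}

\begin{corollary}[ReLUs only]\label{cor:relu}
If $f$ satisfies \eqref{eq:smooth}, then some network with $\mathcal{O}(n)$ layers, $\mathcal{O}(n\log n)$ ReLUs and no binary step units approximates $f$ within $\varepsilon$.
\end{corollary}

\textbf{Remark:} These two refinements are proved in Appendices~\ref{app:narrow} and~\ref{app:relu}.

\subsection{Approximation of multivariate functions}

The construction applies to polynomials in several variables if we bisect one coordinate after another.

\begin{theorem}\label{thm:multi}
Let $P(\bm x)=\sum_{|\bm\alpha|\le p}C_{\bm\alpha}\bm x^{\bm\alpha}$ on $[0,1]^d$, where $p\ge1$ and $\sum_{\bm\alpha\ne\bm0}|C_{\bm\alpha}|\le1$. Put $m=\lceil\log(p/\varepsilon)\rceil$ and $r=d+\binom{p+d}{d}$. Then some network with $2dm$ layers, $dm$ binary step units and $3dmr$ ReLUs approximates $P$ within $\varepsilon$.
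\end{theorem}

\begin{proof}
Carry the vector $(\bm x-\bm c,\,P(\bm c+\cdot))\in\mathbb{R}^r$, starting from $\bm c=(1/2,\dots,1/2)$. Moving one coordinate of $\bm c$ by a fixed amount is an affine map of this vector. Use Lemma~\ref{lem:switch} to bisect $m$ times in each coordinate, and output the constant coefficient $P(\bm c)$. The error is at most $p\max_i|x_i-c_i|\le p2^{-m-1}\le\varepsilon$.
\end{proof}

\textbf{Remark:} For fixed $d$, the depth is $\mathcal{O}(\log(p/\varepsilon))$ and the size is $\mathcal{O}(p^d\log(p/\varepsilon))$. This contains Theorems 1 and 2 of \citet{LS} and, for fixed $d$, their Theorem 9, without the additive term $p$ in the depth. We do not revisit their supplementary bounds for growing $d$ or for products and compositions.

\section{Lower bounds on function approximations}\label{sec:lower}

We now prove assertions 2 and 3. The idea is the standard one: a small network has a long affine piece \citep{Tel}, and a strongly convex function is far from affine on a long interval \citep{LS,Yar}. It is enough to follow one interval through the layers and take one second difference.

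\begin{theorem}\label{thm:lower}
Let $f:[0,1]^d\to\mathbb{R}$ be strongly convex with parameter $\mu$. Every network with $\|f-\tilde f\|\le\varepsilon$ satisfies
\begin{equation}\label{eq:product}
\prod_{l=1}^L(N_l+1)\ge\sqrt{\frac{\mu}{16\varepsilon}}.
\end{equation}
Consequently,
\begin{equation}\label{eq:size}
N\ge L\left[\left(\frac{\mu}{16\varepsilon}\right)^{\frac1{2L}}-1\right]\qquad\text{and}\qquad N\ge\frac12\log\frac{\mu}{16\varepsilon}.
\end{equation}
\end{theorem}

\begin{proof}
By fixing all coordinates but one, we may assume $d=1$. Start with $I_0=(0,1)$. If the outputs of layer $l-1$ are affine on an open interval $I_{l-1}$, then so are the $N_l$ arguments of the activations in layer $l$. Remove the zeros of the nonconstant ones, at most $N_l$ points, and let $I_l$ be a longest remaining interval. Each argument has constant sign on $I_l$, so the outputs of layer $l$ are affine there. Thus $\tilde f$ is affine on $I_L$, and $|I_L|\ge\prod_l(N_l+1)^{-1}$.

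For $u,v\in I_L$, strong convexity at the midpoint gives the first inequality in
\[
\frac{\mu}{4}(v-u)^2\le f(u)+f(v)-2f\Bigl(\frac{u+v}{2}\Bigr)\le4\varepsilon.
\]
The second holds because the middle expression vanishes with $\tilde f$ in place of $f$. Hence $|I_L|^2\le16\varepsilon/\mu$, which proves \eqref{eq:product}. The product is at most $(1+N/L)^L$ by the AM--GM inequality, and at most $2^N$ since $N_l+1\le2^{N_l}$. This proves \eqref{eq:size}.
\end{proof}

\textbf{Remark:} In Theorem 11 of \citet{LS} and its proof, the bounds \eqref{eq:size} appear without the $-1$ and without the factor $\frac12$. In that form they are false. Take
\[
f(x)=(3x-1)(3x-2)+\tfrac18,\qquad\tilde f(x)=2\sigma(1-3x)+2\sigma(3x-2).
\]
Here $\tilde f$ is the piecewise linear interpolant of $f-\frac18$ at $0,\frac13,\frac23,1$, and exceeds $f-\frac18$ by between $0$ and $\frac14$. So $\varepsilon=\frac18$, $\mu=18$ and $\mu/(16\varepsilon)=9$, while $L=1$ and $N=2$ is smaller than both $\sqrt9$ and $\log9$. This example attains equality in \eqref{eq:product}. The correction leaves assertions 2 and 3 intact.

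\begin{corollary}\label{cor:sep}
Let $f$ satisfy \eqref{eq:smooth} and be strongly convex with parameter $\mu$, and let $\varepsilon<\mu/64$. If a network of depth $L_s$ and size $N_s$ approximates $f$ within $\varepsilon$, then so does a network of depth $2n$ and size $\mathcal{O}(L_s^2\log^2N_s)$. The implied constant depends only on $\mu$.
\end{corollary}

\begin{proof}
By \eqref{eq:size} we have $N_s\ge2$, so each factor in \eqref{eq:product} is at most $N_s^2$. Taking logarithms gives $n\le4L_s\log N_s+\log(64/\mu)$. Now apply Theorem~\ref{thm:upper}.
\end{proof}

\textbf{Remark:} With Theorem~\ref{thm:narrow} in place of Theorem~\ref{thm:upper}, the depth is $8n$ and the size is $\mathcal{O}(K\log(2K))$, where $K=L_s\log N_s$.

\section{Conclusions}\label{sec:con}

The exponential advantage of depth for smooth functions can be proved without constructing a multiplier. A deep network halves an interval every two layers and carries a Taylor polynomial along by linear maps. In any network, a layer of $N_l$ units shortens the longest affine piece by a factor of at most $N_l+1$. For strongly convex functions satisfying \eqref{eq:smooth}, the least possible size lies between $\Omega(\log(1/\varepsilon))$ and $\mathcal{O}(\log(1/\varepsilon)\log\log(1/\varepsilon))$. We do not know whether the $\log\log$ factor can always be removed.

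\begin{thebibliography}{99}

\bibitem[Daubechies et al.(2023)]{Dau}
I. Daubechies, R. DeVore, N. Dym, S. Faigenbaum-Golovin, S. Z. Kovalsky, K.-C. Lin, J. Park, G. Petrova and B. Sober. Neural network approximation of refinable functions. \emph{IEEE Transactions on Information Theory}, 69(1):482--495, 2023.

\bibitem[E and Wang(2018)]{EW}
W. E and Q. Wang. Exponential convergence of the deep neural network approximation for analytic functions. arXiv:1807.00297, 2018.

\bibitem[Gantumur and Bolorkhuu(2026)]{GB}
T. Gantumur and B. Bolorkhuu. Exact ReLU realization of binary affine refinement iterates via reflection folding and cone switching. arXiv:2609.11962, 2026.

\bibitem[Horner(1819)]{Hor}
W. G. Horner. A new method of solving numerical equations of all orders, by continuous approximation. \emph{Philosophical Transactions of the Royal Society of London}, 109:308--335, 1819.

\bibitem[Khoromskij(2011)]{Kho}
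B. N. Khoromskij. $O(d\log N)$-quantics approximation of $N$-$d$ tensors in high-dimensional numerical modeling. \emph{Constructive Approximation}, 34:257--280, 2011.

\bibitem[Kohler and Langer(2019)]{KL}
M. Kohler and S. Langer. On the rate of convergence of fully connected very deep neural network regression estimates. arXiv:1908.11133, 2019.

\bibitem[Lai et al.(2026)]{LSW}
Y. Lai, D. Sun and Y. Wang. Approximation of analytic functions by ReLU neural networks with adjustable depth and width. arXiv:2607.10589, 2026.

\bibitem[Liang and Srikant(2017)]{LS}
S. Liang and R. Srikant. Why deep neural networks for function approximation? In \emph{ICLR}, 2017. arXiv:1610.04161.

\bibitem[Lindsey(2023)]{Lin}
M. Lindsey. Multiscale interpolative construction of quantized tensor trains. arXiv:2311.12554, 2023.

\bibitem[Lu et al.(2021)]{Lu}
J. Lu, Z. Shen, H. Yang and S. Zhang. Deep network approximation for smooth functions. \emph{SIAM Journal on Mathematical Analysis}, 53(5):5465--5506, 2021.

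\bibitem[Opschoor et al.(2022)]{OSZ}
J. A. A. Opschoor, C. Schwab and J. Zech. Exponential ReLU DNN expression of holomorphic maps in high dimension. \emph{Constructive Approximation}, 55:537--582, 2022.

\bibitem[Oseledets(2013)]{Ose}
I. V. Oseledets. Constructive representation of functions in low-rank tensor formats. \emph{Constructive Approximation}, 37:1--18, 2013.

\bibitem[Petersen and Zech(2024)]{PZ}
P. Petersen and J. Zech. \emph{Mathematical theory of deep learning}. arXiv:2407.18384, 2024.

\bibitem[Rim et al.(2020)]{Rim}
D. Rim, L. Venturi, J. Bruna and B. Peherstorfer. Depth separation for reduced deep networks in nonlinear model reduction: Distilling shock waves in nonlinear hyperbolic problems. arXiv:2007.13977, 2020.

\bibitem[Telgarsky(2016)]{Tel}
M. Telgarsky. Benefits of depth in neural networks. In \emph{COLT}, PMLR 49:1517--1539, 2016.

\bibitem[Volder(1959)]{Vol}
J. E. Volder. The CORDIC trigonometric computing technique. \emph{IRE Transactions on Electronic Computers}, EC-8(3):330--334, 1959.

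\bibitem[Yarotsky(2017)]{Yar}
D. Yarotsky. Error bounds for approximations with deep ReLU networks. \emph{Neural Networks}, 94:103--114, 2017. arXiv:1610.01145.

\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:narrow}}\label{app:narrow}

\begin{proof}
Keep $P$ and $c_k$ from the proof of Theorem~\ref{thm:upper}. Put $m=4n$, $t_k=x-c_k$ and $q_0=P(1/2+\cdot)$. For $k=1,\dots,m$, let
\[
\hat q_k=q_{k-1}(c_k-c_{k-1}+\cdot),
\]
and obtain $q_k$ from $\hat q_k$ by deleting all terms of degree at least $m/k$. We store $(t_k,q_k)$ in $r_k=1+\lceil m/k\rceil$ coordinates, with $r_0=n+1$. Each pair is the image of the previous one under one of two fixed affine maps, selected by $\mathbb{I}\{t_{k-1}\ge0\}$. By Lemma~\ref{lem:switch}, the last pair is available after $2m$ layers, $m$ binary step units and
\[
\sum_{k=1}^m(r_{k-1}+2r_k)=\mathcal{O}(n\log n)
\]
ReLUs. The polynomial $q_m$ has only a constant term, which we output. Thus $\tilde f(x)=q_m(t_m)$.

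To bound the error, write $|q|_\rho=\sum_{j\ge1}|a_j|\rho^j$ for $q(y)=\sum_{j\ge0}a_jy^j$. Deleting terms does not increase $|q|_\rho$, and the binomial theorem gives $|q(s+\cdot)|_\rho\le|q|_{\rho+|s|}$. Put $\rho_k=\frac12+2^{-k-1}$, so that $\rho_0=1$ and $\rho_k+2^{-k-1}=\rho_{k-1}$. By \eqref{eq:smooth}, the nonconstant coefficients of $q_0$ lie in $[-1,1]$. Therefore
\[
|\hat q_k|_{\rho_k}\le|q_{k-1}|_{\rho_{k-1}}\le\dots\le|q_0|_1\le n.
\]
Since $|t_k|\le2^{-k}\rho_k$, a term $a_jy^j$ deleted at step $k$ satisfies
\[
|a_jt_k^j|\le2^{-jk}|a_j|\rho_k^j\le2^{-m}|a_j|\rho_k^j.
\]
As $\hat q_k(t_k)=q_{k-1}(t_{k-1})$, it follows that $|q_k(t_k)-q_{k-1}(t_{k-1})|\le n2^{-m}$. Sum over $k$, and use $q_0(t_0)=P(x)$ and $8n^2\le8^n$, to get
\[
|\tilde f(x)-P(x)|\le4n^2\,2^{-4n}\le2^{-n-1}.
\]
Together with $\|f-P\|\le2^{-n}\le\varepsilon/2$, this gives $\|f-\tilde f\|\le3\varepsilon/4$.
\end{proof}

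\section{Proof of Corollary~\ref{cor:relu}}\label{app:relu}

\begin{proof}
We use the median device of \citet{Lu}. Let $\tilde f$ and $m=4n$ be as in Appendix~\ref{app:narrow}, and put $\delta=2^{-m}/3$. Form a ReLU network $g$ from $\tilde f$ by replacing every unit $\mathbb{I}\{t\ge0\}$ with
\[
\sigma(1+t/\delta)-\sigma(t/\delta),
\]
which has the same value unless $-\delta<t<0$. The quantities tested by $\tilde f$ are $x-c_k$ for $0\le k<m$, and these $c_k$ are multiples of $3\delta$. By induction on the layers, $g(x)=\tilde f(x)$ for every $x\in[0,1]$ outside the set $B=3\delta\mathbb{Z}+(-\delta,0)$.

Given $x\in[0,1]$, the three points $x_i=(1-2\delta)x+i\delta$, $i=0,1,2$, lie in $[0,1]$ and within $2\delta\le\varepsilon/4$ of $x$. They are spaced $\delta$ apart, so at most one lies in $B$. Since $|f'|\le1$, at least two of the values $g(x_i)$ are within $3\varepsilon/4+\varepsilon/4$ of $f(x)$, and hence so is the median of the three.

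Compute these values by three parallel copies of $g$. The median of $u,v,w$ is
\[
\max\{\min\{u,v\},\,\min\{\max\{u,v\},w\}\}.
\]
It costs $\mathcal{O}(1)$ further layers and ReLUs, because $\max\{u,v\}=u+\sigma(v-u)$, $\min\{u,v\}=u-\sigma(u-v)$ and $u=\sigma(u)-\sigma(-u)$.
\end{proof}

\end{document}
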